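# Synergistic Hybrid Feedback with One Reset Value and at Most Two Jumps, with Application to Global Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which smooth affine nonlinear systems, on a manifold without boundary, admit a synergistic hybrid feedback with a flowing switching variable and a constant gap. The Lyapunov function is required to be nonincreasing on the flow set only. We show that such a feedback exists if and only if the compact target is locally stabilizable by smooth, possibly dynamic, feedback and can be approached from every state. In that case it suffices to add one scalar state to the local controller and to use a single reset value, and every solution jumps at most twice. These three numbers are optimal for a point target with a static local stabilizer on a non-contractible manifold. For driftless systems the stronger original conditions of Wang and Tayebi can be met as well, while with drift they cannot be met in general. The result is applied to navigation in a known connected open free space, with obstacles of any number and shape.

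## I. Introduction

A point of a non-contractible manifold cannot be made globally asymptotically stable (GAS) by smooth feedback, whether static or dynamic [2], [3]. *Synergistic hybrid feedback* avoids this obstruction by resetting a controller variable whenever the reset lowers a Lyapunov function by a prescribed gap [4], [5]. The variable was originally a logic index. It is allowed to flow between jumps in [6], [7].

Wang and Tayebi [1] formulated this mechanism for affine systems through a *synergistic feedback quadruple* $(V,\kappa,\varpi,\Theta)$, where $\Theta$ is the finite set of reset values. Their main theorem states that a quadruple with gap exceeding $\delta$ yields GAS. Its proof bounds the number of jumps by the initial value of $V$ divided by $\delta$. They construct a quadruple for a planar robot and one circular obstacle, with a scalar switching variable. The theorem does not say which systems possess a quadruple, or how large the controller has to be.

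Three lines of work bear on these questions. Mayhew, Sanfelice and Teel [5, Thm. 1] obtain a synergistic Lyapunov function from a given stabilizing hybrid feedback with finitely many logic values, keeping those values. Prieur, Goebel and Teel [9], [10], building on the patchy feedbacks of Ancona and Bressan [8], stabilize every asymptotically controllable system by hybrid feedback. They need no smooth local stabilizer, but their logic variable indexes a generally infinite family of patches, and the number of switches is not uniformly bounded. Montgomery and Sanfelice [11] use just two modes on any compact connected manifold, when the vector fields can be chosen freely.

For navigation, smooth potentials give almost global convergence [13]. Explicit hybrid controllers give global convergence for single integrators among ellipsoidal or convex obstacles [14], [15].

We show that a flowing switching variable makes the numbers of reset values and of jumps independent of the system. For smooth systems on manifolds without boundary, we prove the following.

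1. With the decrease of $V$ required only on the flow set, a quadruple exists if and only if the target is locally stabilizable by smooth dynamic feedback and can be approached from every state.
2. Under these two conditions, one scalar state added to the local controller and **one reset value** suffice. Every solution has **at most two jumps**, and at most one if the controller starts at its reset value. The state space need not be compact, and the system may have drift and be underactuated.
3. For a point target with a static local stabilizer on a non-contractible manifold, the scalar state cannot be removed, and with one reset value the jump bounds cannot be lowered.
4. For driftless systems, items 1 and 2 hold with the original definition of [1]. With drift, they fail for that definition.

Several ingredients are borrowed. The restriction of the decrease condition to a subset comes from [5], forward invariant patches from [8], and the handover from a global to a local controller from [12]. Our test motion plays a role similar to the "breeze" of [11]. The new steps are to merge all patches into one smooth flow that succeeds from some point of every test motion, and to construct a Lyapunov function that triggers a reset at such a point.

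Section II fixes the setting, Section III contains the main results, and Section IV treats navigation. The constructions are carried out in the Appendix.

## II. Preliminaries

### A. Notations and Definitions

Smooth means $C^\infty$. Throughout, $\mathcal X$ is a smooth manifold without boundary, of dimension $n\ge1$, identified with a closed submanifold of a Euclidean space. The derivative of $V$ along a vector field $F$ is written $L_FV$. A nonnegative function is *proper* if its sublevel sets are compact. We fix a smooth function $\lambda:\mathbb R\to[0,1]$ with $\lambda=0$ on $(-\infty,0]$, $\lambda=1$ on $[1,\infty)$ and $\lambda'>0$ on $(0,1)$.

A *curve* is a smooth map $[0,1]\to\mathcal X$, and a set *meets* a curve if it intersects its image. Families of curves carry the uniform topology. The curves that meet a given open set form an open family, which gives the following fact.

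**(F1)** If an open set $O$ meets every curve of a compact family, then so does an open set whose closure is a compact subset of $O$.

We also use the converse Lyapunov theorem [17], [16, Ch. 7].

**(F2)** Let a compact set $\mathcal A$ be asymptotically stable for a smooth vector field $F$ on a manifold. Its basin $\mathcal B$ is open, and there is a smooth proper $W:\mathcal B\to\mathbb R_{\ge0}$ with $W^{-1}(0)=\mathcal A$ and $L_FW<0$ on $\mathcal B\setminus\mathcal A$.

We call such a $W$ a *Lyapunov function on $\mathcal B$*.

### B. Hybrid Systems Framework

Solutions of hybrid systems are understood as in [16]. They may flow while in the flow set and may jump from the jump set. A compact set is GAS if it is stable and every maximal solution is complete and converges to it. Our bounds on jumps hold for all solutions, whichever choice is made where the two sets overlap. The word *trajectory* refers to a differential equation, without jumps.

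### C. Problem Statement and Motivation

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X,\quad u\in\mathbb R^m, \tag{1}$$
where $f$ and the columns of $g$ are smooth vector fields. The target $\mathcal A_o\subset\mathcal X$ is compact and nonempty. A point is *steered* into a set if some piecewise continuous input takes it there in finite time.

Let $V\ge0$, $\kappa$ and $\varpi$ be smooth on $\mathcal X\times\mathbb R^r$, with values in $\mathbb R$, $\mathbb R^m$ and $\mathbb R^r$. Let $\Theta\subset\mathbb R^r$ be finite and nonempty, and let $\delta>0$. Set
$$F:=(f+g\kappa,\ \varpi),\qquad \mu(x,\theta):=V(x,\theta)-\min_{\bar\theta\in\Theta}V(x,\bar\theta).$$
The closed loop of [1] is
$$\begin{cases}(\dot x,\dot\theta)=F(x,\theta), & (x,\theta)\in\mathcal F:=\{\mu\le\delta\},\\[2pt] x^+=x,\quad \theta^+\in\arg\min_{\bar\theta\in\Theta}V(x,\bar\theta), & (x,\theta)\in\mathcal J:=\{\mu\ge\delta\}.\end{cases} \tag{2}$$
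The goal is GAS of a compact set $\mathcal A=\mathcal A_o\times\mathcal A_\theta$. The *original conditions* [1, Def. 2] are:

- $V$ is proper and $V^{-1}(0)=\mathcal A$;
- $L_FV\le0$ everywhere;
- $\inf_{\Psi_V\setminus\mathcal A}\mu>\delta$, where $\Psi_V$ is the largest invariant subset of $\{L_FV=0\}$.

The second condition constrains $F$ even where solutions never flow, and this excludes some simple systems.

**Example 1.** On $\mathbb S^1\times\mathbb R$, with $\mathcal A_o=\{(0,0)\}$, consider
$$\dot x_1=-\sin x_1+u\cos x_1,\qquad \dot x_2=-x_2\cos x_1 .$$
The input $u=0$ makes the target asymptotically stable and attracts every state with $x_1\ne\pi$. A short pulse moves the remaining states off $x_1=\pi$.

Suppose that the original conditions hold for some $r$. Then all forward trajectories of $F$ are bounded. At both ends of $I=[\pi/2,3\pi/2]$, the velocity $\dot x_1$ points strictly out of $I$, whatever the input. The values $x_1\in I$ for which the trajectory from $(x_1,1,0)$ first exits through one end, or through the other, form two disjoint nonempty relatively open sets. Since $I$ is connected, some trajectory stays in $I$ (Ważewski's argument). Its compact $\omega$-limit set is invariant, so it avoids the ends of $I$. Hence $-\cos x_1$ is eventually bounded below by a positive constant, and $x_2\to\infty$. This contradiction shows that [1, Thm. 1] cannot be applied to this system.

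## III. Hybrid Feedback with GAS Guarantees

### A. Synergistic Hybrid Feedback with One Reset Value

As in [5], we ask for decrease only where it is used.

**Definition 1.** The data $(V,\kappa,\varpi,\Theta)$ form a *relaxed synergistic quadruple* relative to $\mathcal A=\mathcal A_o\times\mathcal A_\theta$, with gap $\delta$, if

- C1) $V$ is proper;
- C2) $V^{-1}(0)=\mathcal A$;
- C3) $L_FV\le0$ on $\mathcal F$;
- C4) every trajectory of $F$ that is defined on $\mathbb R$ and stays in $\mathcal F\cap\{L_FV=0\}$ lies in $\mathcal A$.

The original conditions imply C1)–C4). The following two assumptions will turn out to be necessary and sufficient.

**Assumption 1.** There are an integer $q\ge0$, smooth maps $\kappa_0,\varpi_0$ on $\mathcal X\times\mathbb R^q$, and a nonempty compact set $\mathcal A_z\subset\mathbb R^q$ such that $\mathcal A_o\times\mathcal A_z$ is locally asymptotically stable for
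$$\dot x=f(x)+g(x)\kappa_0(x,z),\qquad \dot z=\varpi_0(x,z).$$

**Assumption 2.** Every state can be steered into every neighborhood of $\mathcal A_o$.

The case $q=0$ is static local feedback. After a translation of $z$, we assume $0\in\mathcal A_z$. Our switching variable is $\theta=(\sigma,z)\in\mathbb R\times\mathbb R^q$, and the set to be stabilized is
$$\mathcal A=\mathcal A_o\times\{5\}\times\mathcal A_z. \tag{3}$$

The scalar $\sigma$ acts as a clock with a state-dependent rate. After a reset to $\theta=0$, the plant performs a short *test motion* while $\sigma$ runs from $0$ to $1$. The first proposition gives a smooth flow that succeeds from an open set $N$ of plant states, and shows that every test motion visits $N$.

**Proposition 1.** Under Assumptions 1 and 2, there exist smooth $\kappa,\varpi$, a smooth proper $b:\mathcal X\to\mathbb R_{\ge0}$, an open set $N\subset\mathcal X$, and a closed ball $Z\subset\mathbb R^q$ centered at $0$, with the following properties.

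- P1) For $\sigma\le3$, one has $\dot\sigma>0$, $\dot z=0$ and $dx/d\sigma=Y_\sigma(x)$, where $Y_\sigma$ is a smooth $\sigma$-dependent vector field on $\mathcal X$ with $|L_{Y_\sigma}b|\le1/4$. Its flow from time $0$ is denoted by $\Phi_\sigma$.
- P2) The set $N$ meets every *test curve* $\gamma_x:[0,1]\ni\sigma\mapsto\Phi_\sigma(x)$, $x\in\mathcal X$.
- P3) For $\sigma\ge4$, one has $\kappa=\kappa_0$ and $\varpi=(5-\sigma,\varpi_0)$. In particular, (3) is asymptotically stable for $F$, with some basin $\mathcal B$.
- P4) The set $N\times\{0\}\times Z$ lies in $\mathcal B$. For some Lyapunov function $W$ on $\mathcal B$, the bound $W(x,\theta)\le b(x)+1$ holds along every forward trajectory from this set.

*Proof.* This is proved in Appendix B, using the lemma of Appendix A. ∎

The second proposition shows that the switching rule in (2) can detect the visit to $N$.

**Proposition 2.** Given P1)–P4), there is a smooth $V\ge0$ satisfying C1) and C2) such that, with $\Theta=\{0\}$,

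- a) $L_FV<0$ on $\{\mu\le70\}\setminus\mathcal A$;
- b) for $\delta=60$, every solution of (2) that starts with $\theta=0$ jumps at most once.

*Proof.* The function is constructed in Appendix C. ∎

The numerical constants are only a normalization. We now state the main result.

**Theorem 1.** Consider system (1) with target $\mathcal A_o$.

1. If a relaxed synergistic quadruple relative to $\mathcal A=\mathcal A_o\times\mathcal A_\theta\subset\mathcal X\times\mathbb R^r$ exists, then $\mathcal A$ is GAS for (2). Moreover, Assumption 1 holds with $q=r$, and Assumption 2 holds.
2. Conversely, under Assumptions 1 and 2 there is a relaxed synergistic quadruple relative to (3) with
$$r=q+1,\qquad \Theta=\{0\},\qquad L_FV<0\ \text{ on }\mathcal F\setminus\mathcal A .$$
Every solution of (2) jumps at most twice, and at most once if it starts with $\theta=0$. Near $\mathcal A$, the variables $(x,z)$ obey the given local controller.
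3. If in addition $f+g\kappa_h\equiv0$ for some smooth $\kappa_h:\mathcal X\to\mathbb R^m$, as is the case for driftless systems, then the quadruple in part 2 can be chosen to satisfy the original conditions.

*Proof.* For part 1, we follow the invariance argument of [1], [5]. Along a solution, $V$ does not increase during flows and drops by at least $\delta$ at jumps. By C1) and C2), $\mathcal A$ is stable, and each solution is bounded and has finitely many jumps. A maximal solution with bounded domain would therefore have a last point. From there it could jump if $\mu\ge\delta$, or flow if $\mu<\delta$. So maximal solutions are complete.

After its last jump, a maximal solution is a bounded trajectory of $F$ in $\mathcal F$. Its $\omega$-limit set consists of trajectories in $\mathcal F$, defined on $\mathbb R$, on which $V$ is constant. By C4) this set lies in $\mathcal A$, which proves GAS.

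The inputs generated by (2) give Assumption 2. On the forward invariant neighborhood $\{V<\delta\}$ of $\mathcal A$, one has $\mu\le V<\delta$, so no jumps occur. Hence $\mathcal A$ is locally asymptotically stable for $F$, which is Assumption 1 with $q=r$.

For part 2, take the data of Propositions 1 and 2, with $\delta=60$. Property a) implies C3) and C4) off $\mathcal A$, and $L_FV=0$ on $\mathcal A$ because $V$ is minimal there. The first jump of any solution sets $\theta=0$, so by b) at most one more follows. The last claim is P3).

For part 3, put $\zeta=\lambda(70-\mu)$, and replace $\kappa$ and $\varpi$ by $\kappa_h+\zeta(\kappa-\kappa_h)$ and $\zeta\varpi$. The vector field becomes $\zeta F$. Since $\zeta=1$ on $\mathcal F$, the solutions of (2) are unchanged. By a), $L_{\zeta F}V\le0$ everywhere, with equality exactly on $\mathcal A\cup\{\mu\ge70\}$. Thus $\mu\ge70>\delta$ on $\Psi_V\setminus\mathcal A$. ∎

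**Remark 1.** Example 1 satisfies both assumptions with $q=0$. It is therefore covered by part 2, and it shows that the extra hypothesis of part 3 cannot simply be dropped.

**Remark 2.** In [1], $\mathcal X$ may be any closed set on which the feedback satisfies a tangency condition. The proof of GAS in part 1 carries over to that setting, since it uses only forward invariance of $\mathcal X$. The converse is claimed only for manifolds without boundary, which include all open subsets of $\mathbb R^n$.

### B. Optimality of the Controller

Let $\operatorname{cat}(\mathcal X)$ be the least number of open sets, each contractible within $\mathcal X$, that cover $\mathcal X$. This is the unnormalized Lusternik–Schnirelmann category. It equals $1$ exactly when $\mathcal X$ is contractible, and it equals $n+1$ for the $n$-torus. The next result adapts a standard covering argument; compare [2], [18].

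**Theorem 2.** Let $\mathcal A_o=\{x_d\}$, and consider a relaxed synergistic quadruple. Then $|\Theta|\ge\operatorname{cat}(\mathcal X)$ in each of the following cases:

1. no solution that starts with $\theta\in\arg\min_\Theta V(x,\cdot)$ jumps;
2. no solution jumps twice;
3. $|\Theta|=1$ and $\varpi\equiv0$, which includes the case $r=0$.

*Proof.* By the proof of Theorem 1, $\mathcal A$ is asymptotically stable for $F$. Let $\mathcal B$ be its basin. In case 1, the open sets $U_{\bar\theta}=\{x:(x,\bar\theta)\in\mathcal B\}$, $\bar\theta\in\Theta$, cover $\mathcal X$. Map $(x,s)\in U_{\bar\theta}\times[0,1)$ to the plant state at time $s/(1-s)$ on the trajectory from $(x,\bar\theta)$. Attraction is uniform on compact subsets of $\mathcal B$, so this map extends continuously to $s=1$ with value $x_d$. Hence each $U_{\bar\theta}$ is contractible within $\mathcal X$.

In case 3, $\mu$ stays zero after a reset, so case 1 applies. In case 2, we may thus assume $r\ge1$. By C1), for every $x$ one has $(x,\theta)\in\mathcal J$ when $\|\theta\|$ is large. Every initial state of case 1 is therefore the result of a jump, and no further jump can follow. ∎

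Suppose that $\mathcal X$ is not contractible and $\mathcal A_o$ is a point. With one reset value, the switching variable must then be present and must flow. Some solution starting at the reset value must jump, and some solution must jump twice. For $q=0$, all the counts in Theorem 1 are therefore optimal. Moreover, no fixed number of reset values achieves the bound of one jump on all manifolds.

### C. Continuous Control Input via Backstepping

The input in (2) may be discontinuous at jumps. In [1] this is remedied under a decomposition of $\kappa$ and a bound that relates it to the gap. Here only a local condition is needed.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $\kappa_0$ equal to a constant $u_*$ on $\mathcal A_o\times\mathcal A_z$. Then part 2 of Theorem 1 applies, with the same $q$, to the system $\dot x=f(x)+g(x)u$, $\dot u=u_b$, with target $\mathcal A_o\times\{u_*\}$. In particular, $u$ is continuous across jumps.

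*Proof.* Let $F_0$ be the local closed loop of Assumption 1, and let $W_0$ be a Lyapunov function on its basin. Near the target, use the standard backstepping law
$$u_b=\dot\kappa_0-(u-\kappa_0)-(L_{g_1}W_0,\dots,L_{g_m}W_0)^\top,$$
where $\dot\kappa_0$ is the derivative along $(f+gu,\varpi_0)$. Extend it by a cutoff. The derivative of $W_0+\frac12\|u-\kappa_0\|^2$ is $L_{F_0}W_0-\|u-\kappa_0\|^2$, which gives Assumption 1 for the extended system.

A steering input for (1) can be approximated in $L^1$ by uniformly bounded smooth inputs with any prescribed initial value and with final value $u_*$. This gives Assumption 2. ∎

## IV. Application to Safe Navigation with Global Obstacle Avoidance

Let $\mathcal O\subset\mathbb R^d$ be an arbitrary known closed set, representing the obstacles together with their safety margin. Let $\mathcal X_p$ be the connected component of $\mathbb R^d\setminus\mathcal O$ that contains the destination $p_d$. No continuous collision-free motion reaches $p_d$ from outside $\mathcal X_p$.

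**Corollary 2.** In each of the following cases, there is a feedback (2) with one reset value that achieves GAS, with at most two jumps along every solution.

1. The robot obeys $p^{(k)}=u$ for some $k\ge1$, the state space is $\mathcal X=\mathcal X_p\times\mathbb R^{d(k-1)}$, and the target is $(p_d,0)$. Here $\theta$ is scalar.
2. The robot obeys $\dot x=g(x)u$ on a connected manifold $\mathcal X$ of collision-free configurations, the Lie algebra rank condition holds everywhere, and the target is a point $x_d$. Here $\theta\in\mathbb R^3$.

The plant state of each solution stays in a compact subset of $\mathcal X$, so no collision occurs. In case 1 with $k=1$, and in case 2, the original conditions can be met.

*Proof.* In case 1, linear feedback gives Assumption 1 with $q=0$. Since $\mathcal X_p$ is open and connected, it contains a smooth path with any prescribed initial position and first $k-1$ derivatives that ends at rest at $p_d$. This gives Assumption 2.

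In case 2, Assumption 2 follows from the Chow–Rashevskii theorem. Coron [19] proved that a smooth driftless system on $\mathbb R^n$ satisfying the rank condition off the origin has a smooth time-periodic feedback making the origin GAS. Apply this in a chart diffeomorphic to $\mathbb R^n$ and centered at $x_d$, rescaling time and input so that the period is $2\pi$. Replace time by the polar angle of $z\in\mathbb R^2$, where
$$\dot z=(1-\|z\|^2)z+(-z_2,z_1).$$
Cut the feedback off outside a neighborhood of $\{x_d\}\times\mathbb S^1$. Assumption 1 then holds with $q=2$ and $\mathcal A_z=\mathbb S^1$.

Theorem 1 now applies in both cases. The compactness claim follows from C1), since $V$ does not increase along solutions. ∎

Case 1 shows that a scalar switching variable with a single reset value, as used in the simulation of [1] for one disc, suffices for every obstacle set, dimension and integrator order. Case 2 includes the unicycle on $\mathcal X_p\times\mathbb S^1$ with $d=2$.

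## V. Conclusion

On manifolds without boundary, relaxed synergistic quadruples exist exactly when the target is locally stabilizable by smooth dynamic feedback and can be approached from every state. One additional scalar, one reset value and two jumps then suffice. These are existence results. The construction uses the full model and compactness arguments, and it gives no bounds on the input, the convergence time or the robustness margin. It therefore does not replace explicit designs such as [1], [14], [15] where those apply. Quantitative versions remain open.

## Appendix

### A. Sweeping a Compact Family of Curves

A *sweep* in an open set $\Omega\subset\mathcal X$ is a pair of smooth maps $\rho:\mathcal X\times\mathbb R\to\mathbb R_{\ge0}$ and $w:\mathcal X\times\mathbb R\to\mathbb R^m$ with compact support in $\Omega\times(0,1)$. Its *end map* is the time-one map of
$$dx/ds=\rho(x,s)f(x)+g(x)w(x,s).$$
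This is a diffeomorphism that fixes every point outside $\Omega$. Sweeps can be concatenated after rescaling $s$.

**Lemma 1.** Let $\Omega,O\subset\mathcal X$ be open, and let $\mathcal C$ be a compact family of curves, none of which is a constant curve in $\Omega$. Suppose that each curve has a point that lies in $O$ or can be steered into $O$ within $\Omega$. Then some sweep in $\Omega$ has an end map $\Psi$ such that $O$ meets $\Psi\circ\gamma$ for every $\gamma\in\mathcal C$.

*Proof.* **Step 1: a rough function.** For $n\ge2$ and $a\in\mathbb R^{n-1}$, define the Weierstrass-type series
$$\omega(a)=\sum_{j\ge1}4^{-j}\sin\big(4^{j^2}a_{i(j)}\big),$$
where $i(j)$ cycles through $1,\dots,n-1$. For $n=1$, put $\omega=0$. Then $\omega$ is continuous, $\omega(0)=0$ and $|\omega|\le1/3$.

We claim that $\omega(a(s))$ is not smooth for any nonconstant smooth path $a(s)$. After restricting to a compact subinterval and reparametrizing, we may assume $a_i(s)=s$ for some $i$. For large $j$ with $i(j)=i$, choose two parameters at distance $\pi4^{-j^2}$ where the $j$-th sine equals $1$ and $-1$. Between them, the $j$-th term changes by $2\cdot4^{-j}$. The later terms together change by at most $\frac23 4^{-j}$, and the earlier ones by $O(4^{(j-1)^2-j^2})=O(4^{-2j})$. The total change thus exceeds $4^{-j}$ for large $j$, so $\omega(a(s))$ is not Lipschitz.

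**Step 2: patches.** Let $Y=f+gu$ with $u$ constant, and let $D$ be the closed unit ball of $\mathbb R^{n-1}$. Let $e:[-\eta,T]\times D\to\Omega$ be a smooth embedding with $\partial_te=Y\circ e$, where $\eta,T>0$. Put
$$h(a)=-\eta/2+(T+\eta)\|a\|^2+\eta\,\omega(a).$$
Then $h>-\eta$ on $D$, $h(0)<0$, and $h>T$ on $\partial D$. We call the open set
$$P=e(\{(t,a):h(a)<t<T\})$$
a *patch*. Its *front* is $e(\{T\}\times D)$, and its *rim* is the compact set $S=e(\{(t,a):t=h(a)\le T\})$. By Step 1, every smooth path in $S$ is constant.

Suppose that a trajectory of $Y$ within $\Omega$ leads from a point $y$ outside an open set $O'$ into $O'$. Then $Y(y)\ne0$, and after discarding full periods the arc is injective. A thin flow box around it, with $e(0,0)=y$, gives a patch that contains $y$ and has its front in $O'$.

Call $P_1,\dots,P_l$ a *chain* if each $P_j$ has its front in $O_{j-1}$, where $O_j:=O\cup P_1\cup\dots\cup P_j$. A point that can be steered into $O$ within $\Omega$ can be so steered by a piecewise constant input, because both sets are open. Backward induction over the pieces shows that the point lies in $O_l$ for some chain. A concatenation of chains is a chain. By compactness of $\mathcal C$, there is therefore one chain for which $O_l$ meets every curve of $\mathcal C$.

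**Step 3: removing one patch.** We show that some sweep in $\Omega$ maps $\mathcal C$ to a family all of whose curves meet $O_{l-1}$. The image family is again compact and has no constant curve in $\Omega$. Repeating the step and concatenating the sweeps then proves the lemma.

Write $P=P_l$ and $O'=O_{l-1}$, and let $u,Y,e,S$ be the data of $P$. First, every $\gamma\in\mathcal C$ meets the open set $(O'\cup P)\setminus S$. Otherwise $\gamma$ would map the nonempty relatively open set $\gamma^{-1}(O'\cup P)$ into $S$, and would be constant on each of its components. By continuity such a component is also closed, so it equals $[0,1]$. Then $\gamma$ would be a constant curve in $S\subset\Omega$, which is excluded. By (F1), a compact set $L\subset(O'\cup P)\setminus S$ meets every curve of $\mathcal C$.

Choose a smooth $\xi\ge0$ that is positive exactly on $P$. The flow of $\xi Y$ fixes the points outside $P$. It moves each point of $P$ along its line $a=\text{const}$, with $t$ increasing to $T$. Choose $T'<T$ such that $e([T',T]\times D)\subset O'$, and put
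$$O^*=O'\setminus e(\{(t,a):h(a)\le t\le T'\}).$$
This open set is forward invariant and contains $O'\setminus(P\cup S)$. Every point of $P$ enters it in finite time. By compactness, the flow maps $L$ into $O^*$ at some time $\tau$.

Take a smooth $\nu\ge0$ with compact support in $(0,1)$ and integral $\tau$. Then $\rho=\nu(s)\xi(x)$ and $w=\rho u$ define the required sweep. ∎

### B. Proof of Proposition 1

**Step 1: test curves.** Let $\mathcal B_0$ be the basin in Assumption 1. Take a smooth proper $b\ge0$ with zero set $\mathcal A_o$. After multiplying $b$ by a large constant and choosing $Z$ small, we have
$$\{b\le6\}\times Z\subset\mathcal B_0 .$$
Let $v:\mathbb R\to\mathbb R^m$ be smooth, have compact support in $(0,1)$, and take each standard basis vector as a value. Choose a smooth $\varepsilon:\mathcal X\to(0,1]$ so small that
$$Y_\sigma:=\varepsilon\,(f+g\,v(\sigma))$$
satisfies $|L_{Y_\sigma}b|\le1/4$ everywhere. Since $b$ is proper, each $\Phi_\sigma$ is a diffeomorphism of $\mathcal X$. Each $\gamma_x$ is a reparametrized trajectory of (1).

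For integers $k\ge4$, consider the compact family
$$\mathcal C_k=\{\gamma_x,\ \Phi_3\circ\gamma_x:\ b(x)\le k\}.$$
Along both curves associated with $x$, one has $|b-b(x)|\le1$. If either is constant, then $f(x)=0$ and $g(x)=0$. In that case no input moves $x$, so $x\in\mathcal A_o$ by Assumption 2. All constant curves of $\mathcal C_k$ thus lie in $\{b=0\}$.

**Step 2: one sweep for each level.** We construct relatively compact open sets $G_k$ that meet every curve of $\mathcal C_k$, starting with $G_4=\{b<6\}$. For $k\ge5$, put $\Omega_k=\{b>k-3\}$.

The curves of $\mathcal C_{k-1}$ meet $G_{k-1}$. Any other curve of $\mathcal C_k$ starts at a point $y$ with $b(y)>k-2$. If $b(y)\le k-1$, let $y'=y$. Otherwise, use Assumption 2 to steer $y$ until it first reaches a point $y'$ with $b(y')=k-1$. The curve $\gamma_{y'}$ belongs to $\mathcal C_{k-1}$ and stays in $\Omega_k$. Following it, we steer $y$ into $G_{k-1}$ within $\Omega_k$.

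Lemma 1 gives a sweep $(\rho_k,w_k)$ in $\Omega_k$, with end map $\Psi_k$, such that $\Psi_k^{-1}(G_{k-1})$ meets every curve of $\mathcal C_k$. Applying (F1) twice, we find relatively compact open sets $N_k$ and $G_k$ such that $N_k$ meets every curve of $\mathcal C_k$ and
$$\overline{N_k}\subset G_k,\qquad \Psi_k(\overline{G_k})\subset G_{k-1}.$$

**Step 3: the feedback.** For $k\ge5$, compactness and continuous dependence give $\eta_k\in(0,1]$ such that, for all $\ell\in[0,\eta_k]$:

- (a) the time-$\ell$ flow of $\varepsilon f$ maps $\overline{N_k}$ into $G_k$;
- (b) the time-one map of $dx/ds=(\ell\varepsilon+\rho_k)f+gw_k$ maps $\overline{G_k}$ into $G_{k-1}$.

Choose also $\eta_4\in(0,1]$ such that:

- (c) every path $(x,z)$ from $\overline{G_4}\times Z$ whose velocity is a convex combination of $(f,0)$ and $(f+g\kappa_0,\varpi_0)$ stays in a fixed compact subset of $\mathcal B_0$ for time $\eta_4$.

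Take a strictly decreasing sequence $s_3>s_4>\cdots$ with limit $3$ and with $s_{k-1}-3\le\eta_k$ for $k\ge4$. Put $\ell_k=s_{k-1}-s_k$, and define
$$\rho=\varepsilon+\sum_{k\ge5}\frac1{\ell_k}\,\rho_k\Big(x,\frac{\sigma-s_k}{\ell_k}\Big),\qquad w=\varepsilon\,v(\sigma)+\sum_{k\ge5}\frac1{\ell_k}\,w_k\Big(x,\frac{\sigma-s_k}{\ell_k}\Big).$$
The $k$-th terms vanish unless $\sigma\in(s_k,s_{k-1})$ and $b(x)>k-3$. The sums are thus locally finite, so $\rho$ and $w$ are smooth, and $\rho>0$. With $\Lambda=\lambda((\sigma-s_4)/\ell_4)$, set
$$\kappa=(1-\Lambda)\frac w\rho+\Lambda\kappa_0,\qquad \dot\sigma=\frac{1-\Lambda}\rho+\Lambda(5-\sigma),\qquad \dot z=\Lambda\varpi_0 .$$
For $\sigma\le s_4$, this gives $\dot z=0$ and $dx/d\sigma=\rho f+gw$. Since $s_3\le4$, properties P1) and P3) hold.

**Step 4: trajectories that converge.** For $\sigma\in[s_4,s_3]$, one has $\rho=\varepsilon$, $w=0$ and $\dot\sigma\ge1$. This interval is crossed in time at most $\eta_4$, and the local controller acts afterwards. By (c), $\overline{G_4}\times\{s_4\}\times Z\subset\mathcal B$. By (b) and induction,
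$$\overline{G_k}\times\{s_k\}\times Z\subset\mathcal B\qquad(k\ge4). \tag{4}$$

Consider a trajectory that, at $\sigma=3$, has $x\in\overline{N_k}\cap\{b\le k-3\}$ and $z\in Z$, with $k\ge5$. Until $\sigma=s_k$, only sweeps of index greater than $k$ can act, and these vanish on $\{b\le k-2\}$. The flow of $\varepsilon f$ raises $b$ by at most $1/4$ on this interval. Hence the trajectory follows $\varepsilon f$ and, by (a), lies in $G_k$ at $\sigma=s_k$. It then lies in $G_j$ at $\sigma=s_j$ for all $4\le j\le k$. In particular, the compact set
$$E_k=\Phi_3^{-1}\big(\overline{N_k}\cap\{b\le k-3\}\big)\times\{0\}\times Z$$
is contained in $\mathcal B$.

Define the open set
$$N=\bigcup_{k\ge6}N_k',\qquad N_k'=\Phi_3^{-1}\big(N_k\cap\{k-8<b<k-3\}\big).$$
Given $x$, choose an integer $k\ge6$ with $k-6\le b(x)\le k-5$. The curve $\Phi_3\circ\gamma_x$ meets $N_k$, and $k-7\le b\le k-4$ along it. So $\gamma_x$ meets $N_k'$, which proves P2).

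**Step 5: the bound on $W$.** Let $R$ be the union of the forward trajectories from $N\times\{0\}\times Z$. By Step 4, $R\subset\mathcal B$. Take $W$ from (F2). We claim that $W$ is bounded on $R\cap\{b\le i\}$ for each integer $i\ge1$.

Put $j=i+9$. Trajectories from $N_k'\times\{0\}\times Z$ with $k<j$ start in one of finitely many compact sets $E_k\subset\mathcal B$, so $W$ is uniformly bounded along them.

Now let $k\ge j$. Such a trajectory has $b>j-8$ at $\sigma=3$, so $b>j-9$ for $\sigma\in[0,3]$. For $\sigma\in[3,s_j]$, the bound $|db/d\sigma|\le1/4$ holds whenever $b\le j-2$. Thus $b>j-9=i$ on this interval too. The trajectory can therefore enter $\{b\le i\}$ only after passing through the compact set (4) with index $j$. From then on, $W$ is at most its maximum over that set. This proves the claim.

Choose these bounds to form an increasing unbounded sequence $c_i>0$. Take a smooth unbounded $\psi$ with $\psi(0)=0$, $\psi'>0$ and $\psi(c_i)\le i$ for all $i$. Then $\psi\circ W$ is a Lyapunov function on $\mathcal B$. At points of $R$ with $i-1\le b\le i$, it is at most $i\le b+1$. This proves P4). ∎

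### C. Proof of Proposition 2

**Step 1: auxiliary functions.** For each integer $j\ge1$, (F1) gives a compact subset of $N\cap\{b>j-2\}$ that meets all $\gamma_x$ with $j-1\le b(x)\le j$. The union $K$ of these sets is closed, lies in $N$, and meets every test curve. Choose smooth functions as follows:

- $\chi:\mathcal X\to[0,1]$ equals $1$ near $K$ and $0$ outside $N$;
- $\beta:\mathcal X\to\mathbb R_{\ge0}$ is positive on $K$ and vanishes where $\chi<1$;
- $\chi_Z:\mathbb R^q\to[0,1]$ satisfies $\chi_Z(0)=1$ and vanishes outside $Z$.

For $\sigma<3$, put $x_0=\Phi_\sigma^{-1}(x)$ and
$$\alpha=\chi(x_0)\chi_Z(z),\qquad H=\frac{\int_0^\sigma\lambda'(s)\,\beta(\Phi_s(x_0))\,ds}{\int_0^1\lambda'(s)\,\beta(\Phi_s(x_0))\,ds}.$$
The denominator is positive because $\gamma_{x_0}$ meets $K$. By P1), the quantities $x_0$, $z$ and $\alpha$ are constant along trajectories in this region. The function $H\in[0,1]$ equals $0$ for $\sigma\le0$ and $1$ for $\sigma\ge1$. Moreover,
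$$L_FH\ne0\ \Longrightarrow\ 0<\sigma<1\ \text{ and }\ \chi(x)=1. \tag{5}$$
By P4),
$$\alpha>0,\ \ 0\le\sigma<3\ \Longrightarrow\ (x,\theta)\in\mathcal B\ \text{ and }\ W\le b+1. \tag{6}$$

**Step 2: definition of $V$.** Let
$$c(\sigma)=-\sigma+\frac{\lambda(\sigma-2)}{3-\sigma}\quad(\sigma<3),\qquad d(\sigma)=\frac{\lambda(2-\sigma)}{\sigma-1}\quad(\sigma>1).$$
Then $c\ge-3$, $c(\sigma)=-\sigma$ for $\sigma\le2$, and $c\to\infty$ as $\sigma\to3$. The function $d$ is nonincreasing, vanishes for $\sigma\ge2$, and tends to $\infty$ as $\sigma\to1$. Define
$$\begin{aligned}V_1&=b(x)+110+c(\sigma)-100\alpha+100\,\lambda(1-4\alpha)H+\|z\|^2&&\text{for }\sigma<3,\\ V_2&=W(x,\theta)+d(\sigma)&&\text{on }\mathcal B\cap\{\sigma>1\},\\ V_3&=b(x)+200+\|\theta\|^2&&\text{everywhere,}\end{aligned}$$
and set $V_1$ and $V_2$ equal to $+\infty$ elsewhere. Each $V_i$ is continuous into $[0,\infty]$, smooth where finite, and proper. Both $V_1$ and $V_3$ are at least $b+7$.

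We combine them by a smoothed minimum. Let $\phi$ be smooth and convex, with $\phi(t)=0$ for $t\le-1$ and $\phi(t)=t$ for $t\ge1$. Write $a\wedge a'=a-\phi(a-a')$, with $a\wedge\infty=\infty\wedge a=a$. This value lies between $\min(a,a')-1/2$ and $\min(a,a')$, and it equals the minimum when $|a-a'|\ge1$. Its partial derivatives are nonnegative and sum to $1$. An argument with a nonzero partial derivative exceeds $a\wedge a'$ by at most $1$.

Set
$$V=(V_1\wedge V_3)\wedge V_2 .$$
Then $V$ is finite and smooth, and it has the following properties:

- (i) $\min_iV_i-1\le V\le\min_iV_i$;
- (ii) $V=V_i$ wherever the other two functions are at least $V_i+2$;
- (iii) $L_FV$ is a convex combination of those $L_FV_i$ for which $V_i\le V+2$.

Condition C1) follows from (i). If $V_2\le5$, then $V=V_2$ by (ii), and otherwise $V>4$ by (i). This gives $V\ge0$ and C2).

At $\theta=0$, property (ii) gives
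$$M(x):=V(x,0)=b(x)+110-100\chi(x).$$
Thus $\mu=V-M$ and $V_3-M\ge90$. For $\sigma<3$,
$$\mu\le\mu_1:=V_1-M=c(\sigma)+100\big(\chi(x)-\alpha\big)+100\,\lambda(1-4\alpha)H+\|z\|^2. \tag{7}$$

**Step 3: proof of a).** Fix a point outside $\mathcal A$ with $\mu\le70$. By (iii), it suffices to show $L_FV_i<0$ whenever $V_i\le V+2$. This inequality implies $V_i-M\le72$, which rules out $i=3$. For $i=2$, one has $L_FV_2=L_FW+d'\dot\sigma<0$, since $\dot\sigma>0$ wherever $d'\neq0$. It remains to treat $i=1$, for which $\mu_1\le72$.

The range $2<\sigma<3$ cannot occur. If $\alpha=0$ there, then (7) gives $\mu_1\ge97$. If $\alpha>0$, then (6) gives $V\le V_2=W\le b+1$, whereas $V_1\ge b+7$.

For $\sigma\le2$,
$$L_FV_1=(L_{Y_\sigma}b-1)\,\dot\sigma+100\,\lambda(1-4\alpha)\,L_FH .$$
If the last term were nonzero, then $\alpha<1/4$, and (5) and (7) would give $\mu_1>-1+75=74$. So that term vanishes, and $L_FV_1\le-\frac34\dot\sigma<0$.

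**Step 4: proof of b).** Consider a solution from $(x_0,0)$, up to its first jump. While $\sigma<3$, it has $z=0$ and $\alpha=\chi(x_0)$. We claim that if it jumps at the plant state $x_1$, then
$$\chi(x_1)\ge\chi(x_0)+0.6. \tag{8}$$

Suppose first that $\chi(x_0)\ge1/4$. Then $x_0\in N$. Once $\sigma\ge2$, the solution stays in that region, where P4) gives $V\le W\le b+1<M$. A jump can therefore occur only while $0\le\sigma<2$. There $\lambda(1-4\alpha)=0$, so (7) yields
$$60\le\mu\le100\big(\chi(x_1)-\chi(x_0)\big).$$

Suppose next that $\chi(x_0)<1/4$. Let $\sigma_1\in[0,1]$ be the first parameter at which $\chi(\gamma_{x_0}(\sigma))=1$, which exists because $\gamma_{x_0}$ meets $K$. At $\sigma=\sigma_1$, one has $\mu_1>74$, $V_2=\infty$ and $V_3-M\ge90$. By (i), $\mu>73$ there, so the solution cannot flow as far as $\sigma_1$. For $\sigma<\sigma_1$, one has $H=0$ by (5), and (7) yields the same inequality as in the first case. This proves (8).

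After the jump, the solution restarts from $(x_1,0)$. A second jump would raise $\chi$ by another $0.6$, which is impossible because $0\le\chi\le1$. ∎
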